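# Sampling the faces of the tolerance box: optimal convergence rates for robust Bayesian optimization under Matérn priors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines how quickly the expected performance of a Gaussian process under disturbed decision variables can be maximized over a cube in $\mathbb R^D$. The prior is a known Matérn process of smoothness $\nu$, with $s=\nu+D/2>3/2$, and the $N$ evaluations may lie outside the cube. Rates refer to the opportunity cost in probability, with lower bounds holding when the robust optimum is interior. For uniform disturbances and noisy outputs, the optimal rates are $N^{-1}$ for sequential sampling, $N^{-(2s-1)/(2s)}$ for designs fixed in advance, and $N^{-(2s-1)/(2s+1)}$ if every evaluation suffers an independent unobserved disturbance. For exact outputs and $D\ge2$, uniform disturbances remove exactly one dimension: the optimal sequential rate is $N^{-1-2\nu/(D-1)}$, against $N^{-1-2\nu/D}$ for normal disturbances. This comparison is reversed for fixed designs, and the saving disappears if the opportunity cost is averaged over the prior.

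**KEYWORDS** Bayesian optimization; robustness; Gaussian process; lower bounds; sequential design

## 1. Introduction

The problem considered is the maximization of the expected value of an expensive function whose argument will be randomly disturbed when the solution is implemented. Manufacturing tolerances are the standard example.

Le and Branke (2022) propose the robust Knowledge Gradient (rKG) for this problem. They derive it for uniform and normal disturbances and give a consistency theorem without a rate. On their test problems with uniform disturbances, rKG beats a space-filling design, called Uniform Allocation (UA). It also beats the Direct Robustness Approximation (DRA), which treats randomly disturbed evaluations as noisy values of the objective. This leaves open how fast any method can converge, whether UA and DRA could catch up if better tuned, and whether the two disturbance distributions differ in difficulty.

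The answers rest on one feature of uniform disturbances. When the tolerance box is moved slightly, only the values near its faces affect the change in the average. An algorithm that controls its evaluations can concentrate them on those faces. A fixed design does not know where the faces will be, and a disturbed evaluation cannot be aimed at them.

For Matérn priors with $\nu+D/2>3/2$, in the setting of Section 3, the contributions are as follows.

- Under uniform disturbances and output noise, the classes containing rKG, UA and DRA are shown to have three different optimal rates. Upper and lower bounds match without logarithmic gaps.
- With exact outputs and $D\ge2$, sequential sampling is shown to save exactly one dimension under uniform disturbances. Under normal disturbances it gives no improvement in rate. A corresponding saving is proved for the squared-exponential kernel.
- The optimal mean opportunity cost for exact outputs is determined. Rare near-ties between distant solutions cancel the saved dimension.

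Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents an algorithm and the theorems, which are interpreted in Section 5. Section 6 concludes. All proofs are in the appendices.

## 2. Literature review

The rKG method builds on Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2018). Fröhlich *et al.* (2020) treat the same problem by entropy search. Oliveira, Ott, and Ramos (2019) and Iwazaki, Inatsu, and Takeuchi (2020) bound the regret of confidence-bound methods under input disturbances, for functions in a reproducing kernel Hilbert space (RKHS). These upper bounds give opportunity costs no smaller than order $N^{-1/2}$, and do not separate the sampling classes considered here. Nakashima and Kobayashi (2026) use observed disturbances to accelerate evolution strategies.

When an $\alpha$-smooth objective is itself observed with noise, its maximizer can be located sequentially at the minimax rate $N^{-(\alpha-1)/(2\alpha)}$ (Chen 1988; Polyak and Tsybakov 1990). Belitser, Ghosal, and van Zanten (2012) attain this rate by zooming in over several stages, an idea also used below. Wang, Balakrishnan, and Singh (2018) compare active and passive designs. The direct rate in Theorem 4.1(c) is the square of the classical rate with $\alpha=s+1/2$. Here it is proved under the prior, and against algorithms that may exploit the whole output distribution.

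Optimal rates for a single integral are classical (Novak 1988; Ritter 2000), and adaptivity does not improve them for Matérn classes, even with noise (Cai, Lam, and Scarlett 2022). Heinrich and Sindambiwe (1999) study uniform approximation of integrals depending on a parameter. The bump functions and squared polynomials in the lower bounds below come from the quadrature literature.

The boundary formula for the gradient of a box average is well known in nonsmooth optimization (Ermoliev, Norkin, and Wets 1995). Excluding near-ties by a random linear perturbation is familiar from smoothed analysis (Beier and Vöcking 2006). The resulting optimal rates for robust optimization appear to be new.

## 3. Problem definition

Let $X=[0,1]^D$, and let $f$ be a centred stationary Gaussian process on $\mathbb R^D$ with continuous paths and known covariance. Except in Theorem 4.4, its spectral density lies between two positive multiples of $(1+|\omega|^2)^{-s}$, where
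$$s=\nu+D/2>3/2,\qquad \nu>0 .$$
This includes the Matérn kernels with $\nu=3/2$ or $5/2$ in every dimension, and all Matérn kernels when $D\ge3$.

The disturbance density $p$ is either uniform on $B=\prod_d[-\Delta_d,\Delta_d]$ or centred normal with covariance $\operatorname{diag}(\Theta_d^2)$, with all $\Delta_d,\Theta_d>0$. The robustness function and the Opportunity Cost (OC) are given by
$$Tg(x)=\int g(x+\delta)p(\delta)\,d\delta,\qquad F=Tf,\qquad \mathrm{OC}(x)=\max_XF-F(x).$$
Write $\mathrm{OC}=\mathrm{OC}(x_r)$, where $x_r\in X$ is the solution returned after at most $N$ evaluations.

An evaluation at $z^n\in\mathbb R^D$ gives $f(z^n)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ fixed. Points outside $X$ are allowed because $F$ depends on them. The lower bounds remain valid if they are forbidden. Three classes of possibly randomized algorithms are distinguished.

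- A **sequential** algorithm chooses $z^n$ using earlier observations. An example is rKG.
- A **one-shot** algorithm chooses all points before seeing data. An example is UA.
- A **direct** algorithm chooses $x^n$ using earlier observations, but is evaluated at $z^n=x^n+\delta^n$, with independent unobserved $\delta^n\sim p$. An example is DRA with independent replications.

Let $\mathcal I=\{\max_XF>\max_{\partial X}F\}$ be the event that the robust optimum is interior. A sequence $r_N$ is the **optimal rate** of a class if some algorithm in it has $\mathrm{OC}=O_P(r_N)$, and
$$\lim_{\rho\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\text{algorithms in the class}}\mathbb P(\mathrm{OC}\le\rho r_N,\ \mathcal I)=0. \tag{1}$$
Some restriction like $\mathcal I$ is necessary, since an optimum at a corner can be found exactly. Throughout, put
$$\gamma=D\ \text{ if }\sigma=0,\qquad \gamma=2s\ \text{ if }\sigma>0 .$$
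Constants, including those in $\lesssim$ and $\asymp$, may depend on the model but not on $N$.

## 4. Methodology

### 4.1. Gaussian process

Let $\|\cdot\|$ be the norm of the RKHS of $f$. It is equivalent to the Sobolev norm of $H^s(\mathbb R^D)$. The following standard facts are used (Adler and Taylor 2007; van der Vaart and van Zanten 2008).

**(G1)** For a linear functional $\Lambda$, $\operatorname{Var}\Lambda(f)=\sup_{\|g\|\le1}\Lambda(g)^2$. After evaluations at known, possibly adaptive points, the posterior is Gaussian. For every nonzero $g$ in the RKHS, the posterior variance of $\Lambda(f)$ is at least
$$\frac{\Lambda(g)^2}{\|g\|^2+\sigma^{-2}\sum_ng(z^n)^2}.$$
If $\sigma=0$, the sum is omitted and $g$ must vanish at every $z^n$.

**(G2)** If finitely many functions satisfy $\|\sum_ic_ig_i\|\le|c|$ for all vectors $c$, then $f$ can be realized as $f'+\sum_i\xi_ig_i$. Here the $\xi_i$ are independent standard normal variables, independent of the Gaussian process $f'$.

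**(G3)** Let $Y$ be a continuous centred Gaussian field on a subset of a cube of side $t$. Suppose $\operatorname{Var}Y(x)\le a^2$ and $\operatorname{Var}(Y(x)-Y(y))\le a^2(|x-y|/h)^\beta$, with $\beta\in\{1,2\}$. Dudley's bound and Gaussian concentration give $\mathbb E\sup|Y|^2\lesssim a^2\log(2+t/h)$.

**(G4)** (Sudakov–Fernique.) If all increments of one centred Gaussian field have at least the variance of those of another, its expected maximum is at least as large.

**(G5)** For $g$ in the RKHS and $\eta>0$, $\mathbb P(\sup_X|F-Tg|<\eta)>0$. Taking a Gaussian bump centred in $X$ shows that $\mathbb P(\mathcal I)>0$.

### 4.2. Local estimates of the robustness function

For uniform disturbances,
$$\partial_dTg(x)=\frac1{|B|}\Big(\int_{x+B_d^+}g-\int_{x+B_d^-}g\Big), \tag{2}$$
where $B_d^\pm$ is the face $\delta_d=\pm\Delta_d$ of $B$. When $D=1$, these integrals are point values.

Fix a large integer $m$, depending only on $s$ and $D$. Choose $\chi\in C_c^\infty(\mathbb R^D)$ such that
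$$I_hg(z)=\sum_{k\in\mathbb Z^D}g(hk)\chi(z/h-k)$$
reproduces polynomials of degree below $m$. Such a $\chi$ is obtained by blending local Lagrange interpolants with a smooth partition of unity. Let $Q\subset X$ be a box with sides at most $t\le1$, and let $h\lesssim t$.

**Face estimate.** Let $\bar y_k$ average $\lceil h^{D-\gamma}\rceil$ evaluations at $hk$, and set
$$\hat F_h=T\Big(\sum_k\bar y_k\chi(\cdot/h-k)\Big).$$
To maximize $\hat F_h$ on $Q$, only its differences on $Q$ are needed. They involve only grid points within $O(t)$ of the boundary of $x+B$, for any one $x\in Q$. The cost is therefore $O(th^{-\gamma})$ evaluations.

**Direct estimate.** Let $\bar y_k$ average $\lceil h^{-2s-1}\rceil$ disturbed evaluations aimed at $hk$, and set $\hat F_h=\sum_k\bar y_k\chi(\cdot/h-k)$. The cost on $Q$ is $O((t/h)^Dh^{-2s-1})$.

### 4.3. The algorithm

**Algorithm 1: Robust optimization under uniform disturbances**

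1. Set $Q_0=X$ and $t_j=2^{-j}$.
2. For $j=0,\dots,J$, use fresh evaluations to find a maximizer $x_j$ of $\hat F_{h_j}$ on $Q_j$, and set $Q_{j+1}=\{x\in Q_j:|x-x_j|_\infty\le t_j/4\}$.
3. Return $x_J$.

Let $n=c_0N$, with $c_0$ a small constant. The sequential version uses the face estimate with
$$J=\Big\lfloor\frac{\log_2n}{\gamma-1}\Big\rfloor,\qquad h_j=\Big(\frac{t_j}{nw_j}\Big)^{1/\gamma},\qquad w_j=\frac1{(j+1)^2}+\frac1{(J-j+1)^2}.$$
For $\gamma>1$ this gives $(h_j/t_j)^\gamma\le2^{-(J-j)(\gamma-1)}(J-j+1)^2\lesssim1$. If $\gamma=1$, take instead $J=\lceil a\log_2n\rceil$ for any fixed $a\ge1$, and again $h_j\lesssim t_j$. Stage $j$ costs $O(nw_j)$.

The direct version uses the direct estimate with $J=\lfloor\log_2n/(2s+1)\rfloor$ and $h_j=\sqrt{t_jt_J}$. Stage $j$ costs $O(n2^{-(J-j)(2s+1-D)/2})$.

Both versions respect the budget when $c_0$ is small enough.

### 4.4. Optimal rates of convergence

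**Theorem 4.1:** *In the model of Section 3, let the disturbance be uniform.*

*(a) If $\gamma>1$, the optimal sequential rate is $N^{-(2s-1)/(\gamma-1)}$. If $\gamma=1$, then $\mathrm{OC}=O_P(N^{-a})$ is attainable for every $a$.*

*(b) The optimal one-shot rate is $N^{-(2s-1)/\gamma}$. If $\gamma>1$, the lower bound (1) at this rate also holds for direct algorithms that are told each disturbance after the evaluation.*

*(c) If $\sigma>0$, the optimal direct rate is $N^{-(2s-1)/(\gamma+1)}$.*

The three rates have a common origin. Resolving $f$ at scale $h$ near the faces leaves an opportunity cost of order $h^{2s-1}$. This takes $h^{-(\gamma-1)}$, $h^{-\gamma}$ and $h^{-(\gamma+1)}$ evaluations in the respective classes.

**Theorem 4.2:** *In the model of Section 3 with normal disturbances, $N^{-2s/\gamma}$ is the optimal rate of both sequential and one-shot algorithms. In both classes it is also the order of the smallest attainable $\mathbb E[\mathrm{OC}]$.*

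**Theorem 4.3:** *In the model of Section 3 with uniform disturbances, the smallest attainable $\mathbb E[\mathrm{OC}]$ has order $N^{-(2s-1)/\gamma}$ for one-shot algorithms. For sequential algorithms it has order $N^{-2s/D}$ if $\sigma=0$, and lies between constant multiples of $1/N$ and $(\log N)^4/N$ if $\sigma>0$.*

The sequential version of Algorithm 1 attains the sequential upper bounds of Theorems 4.1 and 4.3 simultaneously. The last result concerns the kernel used by Le and Branke (2022).

**Theorem 4.4:** *Let the kernel be squared-exponential, with $\sigma=0$ and $D\ge2$. There are constants $c,C>0$ with the following properties.*

*(a) For uniform disturbances, some sequential algorithm has $\mathbb P(\mathrm{OC}\le e^{-cN^{1/(D-1)}\log N})\to1$, and every sequential algorithm has $\mathbb P(\mathrm{OC}\le e^{-CN^{1/(D-1)}\log N},\ \mathcal I)\to0$.*

*(b) For normal disturbances, every sequential algorithm has $\mathbb P(\mathrm{OC}\le e^{-CN^{1/D}\log N},\ \mathcal I)\to0$.*

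Appendix A contains two lemmas. The upper and lower bounds of Theorems 4.1–4.3 are proved in Appendices B and C, and Theorem 4.4 in Appendix D.

## 5. Comparison of the methods

**Table 1.** Exponents $e$ of the optimal rates $N^{-e}$.

| Disturbance and class | Noisy outputs | Exact outputs, $D\ge2$ |
|---|---|---|
| Uniform, sequential | $1$ | $1+2\nu/(D-1)$ |
| Uniform, one-shot | $1-1/(2s)$ | $1+(2\nu-1)/D$ |
| Uniform, direct | $1-2/(2s+1)$ | at most $1+(2\nu-1)/D$ |
| Normal, sequential or one-shot | $1$ | $1+2\nu/D$ |

Under uniform disturbances and noise, no fixed design and no acquisition function for a direct method can reach the sequential rate. For $\nu=3/2$ and $D=1$, the three rates are $N^{-1}$, $N^{-3/4}$ and $N^{-3/5}$. This is the ordering that Le and Branke (2022) observe on their first test function. The agreement is only qualitative, since they use small budgets, another kernel and disturbances capped at $\partial X$.

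With exact outputs, which distribution is easier depends on the algorithm. For $\nu=5/2$ and $D=2$, normal disturbances give $N^{-7/2}$. Uniform disturbances give $N^{-3}$ for fixed designs but $N^{-6}$ sequentially.

In the same example, the best sequential *mean* opportunity cost under uniform disturbances is $N^{-7/2}$. Two distant solutions are occasionally almost tied, and comparing them requires integrals over volumes. Means and medians over random test functions can therefore decay at different rates.

## 6. Conclusion

This article established optimal convergence rates for robust solutions under Matérn priors with $\nu+D/2>3/2$. For uniform disturbances, sequential control of the evaluation points is worth a power of the budget. For normal disturbances, a suitable fixed design already has the optimal order.

The sequential lower bounds apply to rKG and to every possible successor, but it is not shown that rKG itself attains them. Also left open are the optimal direct rate for exact outputs, the logarithmic gap in Theorem 4.3, and the variants with capped disturbances or Latin hypercube replications.

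## Appendix A. Auxiliary results

For $\varphi\in C_c^\infty(\mathbb R^D)$, $0<h\le1$ and $r\ge0$,
$$\Big\|\sum_kc_k\varphi(\cdot/h-k)\Big\|_{H^r}\lesssim h^{D/2-r}|c|. \tag{A1}$$
This follows from bounded overlap for integer $r$, and by interpolation otherwise. Put $\mathcal B_h=\{g:\|g\|_{L^2}\le h^s,\ \|g\|_{H^s}\le1\}$.

**Lemma A.1:** *Let $|\alpha|\in\{1,2\}$, and let the disturbance in (ii) and (iii) be uniform.*

*(i) If $\|g\|\le1$, then $I_hg-g\in C\mathcal B_h$.*

*(ii) If $g\in\mathcal B_h$, then $|Tg(x)-Tg(y)|\lesssim h^s|x-y|^{1/2}$ and $\|\partial^\alpha Tg\|_\infty\lesssim h^{s+1/2-|\alpha|}$.*

*(iii) If $\|g\|\le1$, then $\|\partial^\alpha(I_hTg-Tg)\|_\infty\lesssim h^{s+1/2-|\alpha|}$.*

**Proof:** (i) Split $g=g_{\rm lo}+g_{\rm hi}$ at frequency $1/h$, so that $g_{\rm hi}\in C\mathcal B_h$. The scaled Sobolev inequality
$$h^D\sum_ku(hk)^2\lesssim\|u\|_{L^2}^2+h^{2s}\|u\|_{H^s}^2$$
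and (A1) give $I_hg_{\rm hi}\in C\mathcal B_h$. Also $\|g_{\rm lo}\|_{H^m}\lesssim h^{s-m}$. The Bramble–Hilbert lemma gives $\|I_hg_{\rm lo}-g_{\rm lo}\|_{H^r}\lesssim h^{m-r}\|g_{\rm lo}\|_{H^m}$ for $r=0,m$, and hence for $r=s$.

(ii) The first bound follows from Cauchy–Schwarz and $\|p(\cdot-x)-p(\cdot-y)\|_{L^2}^2\lesssim|x-y|$.

For the second, let $g_j$ be the part of $g$ with frequencies $2^j\le1+|\omega|<2^{j+1}$. The Fourier transform of $p$ is $\prod_d\sin(\Delta_d\omega_d)/(\Delta_d\omega_d)$, whose square has integral $O(2^{-j})$ over this shell. Thus
$$\|\partial^\beta Tg_j\|_\infty\lesssim2^{j(|\beta|-1/2)}\|g_j\|_{L^2} \tag{A2}$$
for each multi-index $\beta$. Sum over $j$, using $\|g_j\|_{L^2}\lesssim\min(h^s,2^{-js})$ and $s>3/2$.

(iii) By (A2), $\|\partial^\beta Tg_{\rm hi}\|_\infty\lesssim h^{s+1/2-|\beta|}$ for $|\beta|\le2$. Since $\|\partial^\alpha I_hu\|_\infty\lesssim h^{-|\alpha|}\|u\|_\infty$, this handles $g_{\rm hi}$. The derivatives of order $m$ of $Tg_{\rm lo}$ are $O(h^{s+1/2-m})$ by (A2). Taylor's theorem and polynomial reproduction then handle $g_{\rm lo}$. ∎

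Let $E=\hat F_h-F$ be the error of the face estimate. The noise in $\bar y_k$ has variance $O(h^{2s-D})$. By (A1), the RKHS unit ball of the interpolated noise therefore lies in $C\mathcal B_h$. So (G1) and Lemma A.1 give
$$\operatorname{Var}(E(x)-E(y))\lesssim h^{2s}|x-y|,\qquad \operatorname{Var}\partial^\alpha E(x)\lesssim h^{2s+1-2|\alpha|}. \tag{A3}$$
By (G3), on any fixed box $Q$ with sides at most $t$,
$$\mathbb E\sup_Q|\nabla E|^2\lesssim h^{2s-1}\log(2+t/h). \tag{A4}$$
These bounds hold separately for the interpolation error and the noise. By Lemma A.1(iii), (A4) also holds for the interpolation error $I_hF-F$ of the direct estimate.

Next, choose $\ell_d\in C_c^\infty$ equal to $cz_d$ on a large neighbourhood of $X+B$. For small $c>0$, (G2) gives $f=f'+\sum_d\xi_d\ell_d$. Hence $F(x)=Tf'(x)+c\,\xi\cdot x$ on $X$.

**Lemma A.2:** *For uniform disturbances, $F$ almost surely has a unique maximizer $x^*$ on $X$, and there is a random $\kappa>0$ with $\mathrm{OC}(x)\ge\kappa|x-x^*|^2$ on $X$. Moreover, for $t,\eta>0$,*
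$$\mathbb P\big(\exists x\in X:\ |x-x^*|_\infty\ge t,\ \mathrm{OC}(x)\le\eta\ \big|\ f'\big)\lesssim\eta/t^2. \tag{A5}$$

**Proof:** Fix $f'$, write $G(\xi)=\max_XF$, and put
$$S_d(u)=G(\xi+ue_d)+G(\xi-ue_d)-2G(\xi)\ge0 .$$
Evaluate one shifted maximum at $x$ and the other at a maximizer $x^*$. This gives
$$S_d(u)\ge cu|x_d-x_d^*|-\mathrm{OC}(x).$$
As a function of $\xi_d$, $G$ is convex with slope in $[0,c]$. It therefore has a second-order expansion almost everywhere. Together with the Lipschitz bound, this gives an almost surely finite $A$ with $S_d(u)\le Au^2$ for all $u>0$. Optimizing over $u$ yields $\mathrm{OC}(x)\ge c^2|x_d-x_d^*|^2/(4A)$, which proves the first assertion.

The slope bound also gives $\int S_d(u)\,d\xi_d\le cu^2$, so $\mathbb E[S_d(u)\mid f']\lesssim u^2$. On the event in (A5), $S_d(2\eta/(ct))\ge\eta$ for some $d$. Apply Markov's inequality. ∎

If $x$ maximizes $F+E$ over a box $Q\ni x^*$, then $\kappa|x-x^*|^2\le\mathrm{OC}(x)\le E(x)-E(x^*)$. Consequently
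$$|x-x^*|\le\kappa^{-1}\sup_Q|\nabla E|,\qquad \mathrm{OC}(x)\le\kappa^{-1}\sup_Q|\nabla E|^2. \tag{A6}$$

## Appendix B. Upper bounds

### B.1. One-shot designs

For a fixed design, return a maximizer of the posterior mean $M$ of $F$. Suppose that each $\partial_dF(x)$, $x\in X$, has posterior variance at most $v$, with $v$ small.

The spectral density of $F$ is bounded below near zero, so $\operatorname{Var}(F(x)-F(y))\gtrsim|x-y|^2$ on $X$. Since $M$ and $F-M$ are independent,
$$\operatorname{Var}(M(x)-M(y))\ge(1-Cv)\operatorname{Var}(F(x)-F(y)).$$
By (G4),
$$\mathbb E[\mathrm{OC}]=\mathbb E\max F-\mathbb E\max M\le(1-\sqrt{1-Cv})\,\mathbb E\max F\lesssim v.$$

For uniform disturbances, use the design of the face estimate on $X$, with $h\asymp N^{-1/\gamma}$. The posterior mean minimizes mean squared error, so (A3) gives $v\lesssim h^{2s-1}$.

For normal disturbances, tile $\mathbb R^D$ by the cubes $X+k$, $k\in\mathbb Z^D$, and put $h_k=he^{|k|}$. If $h_k\le1$, estimate $f$ on $X+k$ by interpolation at mesh $h_k$, with $\lceil h_k^{D-\gamma}\rceil$ replications. Otherwise estimate it by zero. The cost is $O(\sum_kh_k^{-\gamma})=O(h^{-\gamma})$.

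Insert this estimate in $\partial_dF(x)=-\int f(z)\partial_dp(z-x)\,dz$. By (G1), (A1) and Lemma A.1(i), the error has standard deviation at most
$$C\sum_kh_k^s\,\|\partial_dp(\cdot-x)\|_{L^2(X+k)}\lesssim h^s .$$
Thus $v\lesssim N^{-2s/\gamma}$.

### B.2. Algorithm 1 in probability

Imagine that the observations for every stage are drawn in advance on the whole grid. The errors $E_j=\hat F_{h_j}-F$ are then defined throughout $X$. Put $L_j=\sup_X|\nabla E_j|$.

For the direct estimate, the variables $\bar y_k-F(h_jk)$ are centred and sub-Gaussian given $f$. Their scale is $h_j^{s+1/2}$ times an almost surely finite factor that does not depend on $j$ or $N$. Their contribution to $L_j$ is thus $O_P(h_j^{s-1/2}\sqrt{\log N})$, uniformly in $j$. All other contributions, in both versions, satisfy (A4).

Now $J\lesssim\log N$, $h_j\lesssim t_j$, $N^{-C}\le h_j\le N^{-c}$ and $s>3/2$. It follows that $\max_jL_j/t_j\to0$ in probability. By (A6) and induction, $x^*\in Q_J$ with probability tending to one. For $\gamma=1$, (A4) and (A6) now prove the claim.

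In the other cases $h:=h_J\asymp t_J$. By (A6), it suffices to show that
$$\sup_{Q_J}|\nabla E_J|=O_P(h^{s-1/2}). \tag{B1}$$
The last-stage noise is fresh. It satisfies (B1) by (A4) for the face estimate, and because only $O(1)$ grid points matter for the direct estimate.

Write the interpolation error as $Rf$, where $Rg=T(I_hg-g)$ or $Rg=I_hTg-Tg$. It needs more care, because $Q_J$ depends on $f$. Fix $\theta$ with $(s-1/2)^{-1}<\theta<1$. Split $f$ into independent stationary fields $f_{\rm lo}+f_{\rm hi}$ at frequency $\lambda=h^{-\theta}$.

The RKHS unit ball of $f_{\rm hi}$ lies in that of $f$, and also in $C\mathcal B_{1/\lambda}$. Lemma A.1(ii) and (G3) give
$$\sup_X|\nabla Tf_{\rm hi}|=O_P(\lambda^{1/2-s}\sqrt{\log N})=o_P(h).$$
By (A6), a maximizer $x'$ of $Tf_{\rm lo}$ is within $o_P(h)$ of $x^*$. With probability tending to one, $Q_J$ is therefore contained in the cube of side $Ch$ centred at $x'$. That cube is independent of $f_{\rm hi}$, so (A4) proves (B1) for $Rf_{\rm hi}$.

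Finally, derivatives of order $k$ of $f_{\rm lo}$ have variance $O(\lambda^{2k})$. Sobolev embedding and Taylor's theorem give $\sup_X|\nabla Rf_{\rm lo}|=O_P(h^{m-1}\lambda^{m+D})$. This is $o_P(h^s)$ once $m(1-\theta)>s+D+1$, and (B1) follows.

### B.3. Algorithm 1 in the mean

Consider the sequential version, and let
$$W_j=\sup\{|E_j(x)-E_j(y)|:\ x,y\in X,\ |x-y|_\infty\le t_j\}.$$
Use (A3) and apply (G3) to the field indexed by pairs $(x,y)$. Since $w_j\ge(j+1)^{-2}$,
$$\mathbb EW_j^2\lesssim(j+1)h_j^{2s}t_j\lesssim b_j^2,\qquad b_j^2:=(j+1)^{1+4s/\gamma}\,t_j^{1+2s/\gamma}N^{-2s/\gamma}.$$
Because $I_h$ reproduces linear functions, the $E_j$ do not depend on the vector $\xi$ of Lemma A.2. Given $f'$ and all the noise, (A5) can thus be applied with the $W_j$ and $L_J$ treated as constants.

Suppose $x^*\in Q_j\setminus Q_{j+1}$ for some $j<J$. Then $\mathrm{OC}(x_j)\le W_j$ and $|x_j-x^*|_\infty>t_j/4$, which has conditional probability $O(W_j/t_j^2)$. Since $x_i\in Q_{i+1}$ for every $i$, the final cost is at most $\sum_{i\ge j}W_i$. By Cauchy–Schwarz and $\sum_{i\ge j}b_i\lesssim b_j$, these events contribute at most
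$$C\sum_{j<J}\frac{b_j^2}{t_j^2}=CN^{-2s/\gamma}\sum_{j<J}(j+1)^{1+4s/\gamma}\,2^{-j(2s/\gamma-1)}$$
to $\mathbb E[\mathrm{OC}]$. This is $O(N^{-2s/D})$ if $\sigma=0$, and $O((\log N)^4/N)$ if $\sigma>0$.

If instead $x^*\in Q_J$, then $\mathrm{OC}\le L_J|x_J-x^*|$. By (A5), each dyadic range of this distance contributes $O(L_J^2)$ conditionally. Distances below $h_J^s$ contribute at most $h_J^sL_J$. The expected total is $O(h_J^{2s-1}(\log N)^2)$.

For $\sigma>0$ this is $O((\log N)^2/N)$. For $\sigma=0$ it is $o(N^{-2s/D})$, because $(2s-1)/(D-1)>2s/D$ when $D\ge2$, and $h_J\lesssim N^{-2}$ when $D=1$.

## Appendix C. Lower bounds

### C.1. Reduction to one derivative

For $K\ge1$, let $\mathcal A_K$ be the event that $|\partial_1^2F|\le K$ on $X$, and that $\mathrm{OC}(x)\ge1/K$ within distance $1/K$ of $\partial X$. For uniform disturbances, require also $\kappa\ge1/K$. These events increase to $\mathcal I$, up to a null set. On $\mathcal A_K$, every $y\in X$ satisfies
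$$\mathrm{OC}(y)\ge\min\{1,|\partial_1F(y)|^2\}/(2K). \tag{C1}$$
Near the boundary this is immediate. Elsewhere, take an uphill step of length $\min\{1,|\partial_1F(y)|\}/K$ in the first coordinate.

Let $V$ be the posterior variance of $\partial_1F(x_r)$. Since the posterior is Gaussian, (C1) gives, for $\eta<1/(2K)$ and $v>0$,
$$\mathbb P(\mathrm{OC}\le\eta,\ \mathcal A_K,\ V\ge v)\le(2K\eta/v)^{1/2}. \tag{C2}$$
Note also that (1) implies $\mathbb E[\mathrm{OC}]\gtrsim r_N$, because $\mathbb P(\mathcal I)>0$. This supplies all the bounds on the mean except the one proved in C.5.

### C.2. Sequential algorithms

For uniform disturbances, let $n(y,h)$ count the evaluations in the slab $|z_1-y_1-\Delta_1|\le h$. There is a constant $c_1>0$ such that, for small $h$,
$$n(x_r,h)\le c_1h^{1-\gamma}\quad\Longrightarrow\quad V\gtrsim h^{2s-1}. \tag{C3}$$
To see this, centre a lattice of $\asymp h^{1-D}$ disjoint cubes of side $h$ on the face $x_r+B_1^+$. Put a rescaled copy of a fixed smooth bump in each, with values in $[0,1]$ and value one at the centre.

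If $\sigma>0$, let $g$ be the sum of all the bumps. If $\sigma=0$, sum only over cubes containing no evaluation, which are at least half of them for small $c_1$. By (2), $\partial_1Tg(x_r)\gtrsim1$. By (A1), $\|g\|^2\lesssim h^{1-2s}$. For $\sigma>0$, also $\sum_ng(z^n)^2\le c_1h^{1-2s}$. Hence (G1) proves (C3).

Since $n(x_r,h)\le N$, the choice $h=(c_1/N)^{1/(\gamma-1)}$ and (C2) prove the lower bound in Theorem 4.1(a).

For normal disturbances, place $\asymp h^{-D}$ bumps in $x_r+[1,2]^D$ instead, with $h=(c/N)^{1/\gamma}$ and $c$ small. Again omit the occupied cubes if $\sigma=0$. On this region $-\partial_1p(z-x_r)\gtrsim1$, so $\partial_1Tg(x_r)\gtrsim1$. The denominator in (G1) is $O(h^{-2s})$. Thus $V\gtrsim h^{2s}$, which proves the lower bound in Theorem 4.2.

### C.3. One-shot algorithms and observed disturbances

Let $r_N=N^{-(2s-1)/\gamma}$ and $h=(LN)^{-1/\gamma}$ for a constant $L$. The threshold in (C3) is then $c_1LNh$. On $\mathcal A_K\cap\{\mathrm{OC}\le\rho r_N\}$, quadratic growth gives $|x_r-x^*|=o(h)$. Hence $n(x_r,h)\le n(x^*,2h)$ for large $N$.

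Consider the points of $\mathbb R^D$ that strictly maximize $F$ within sup-norm distance $1/K$. They form a stationary, $1/K$-separated point process, whose intensity is therefore at most $K^D$. On $\mathcal A_K$, $x^*$ is such a point. A one-shot design is independent of $f$, so
$$\mathbb E[n(x^*,2h);\ \mathcal A_K]\le4K^DNh .$$
Markov's inequality, (C2) and (C3) give
$$\mathbb P(\mathrm{OC}\le\rho r_N,\ \mathcal A_K)\le\frac{4K^D}{c_1L}+C\big(K\rho L^{(2s-1)/\gamma}\big)^{1/2}$$
for large $N$. Let $\rho\to0$, then $L\to\infty$, then $K\to\infty$.

For a direct algorithm that observes its disturbances, the points $z^n$ are known, so (G1) applies. The count in a fixed slab of width $4h$ is stochastically dominated by a binomial variable with parameters $N$ and $Ch$. A family of $O(1/h)$ such slabs suffices to contain every slab in (C3).

If $\gamma>1$, then $Nh$ grows polynomially. Chernoff's bound gives $\sup_{y\in X}n(y,h)\le2CNh$ with probability tending to one. Taking $L=2C/c_1$ completes Theorem 4.1(b).

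### C.4. Direct algorithms

The posterior is no longer Gaussian, so a different argument is needed. Let $\sigma>0$, $h=N^{-1/(2s+1)}$ and $r_N=h^{2s-1}$.

Take a smooth $\varphi$ supported in $(-1,1)$ and equal to one on $[-3/4,3/4]$. Take a smooth compactly supported $\psi(z_2,\dots,z_D)$ equal to one on the projection of $X+B$. For the $O(1/h)$ integers $k$ with $hk\in[\Delta_1-h,1+\Delta_1+h]$, define
$$g_k(z)=ch^{s-1/2}\varphi(z_1/h-k)\psi(z_2,\dots,z_D).$$
The argument for (A1), applied in the first coordinate, shows that (G2) holds for small $c$. Write $f=f'+\sum_k\xi_kg_k$.

By (2), the sum changes $\nabla F$ by $O_P(h^{s-1/2}\sqrt{\log N})=o_P(h)$. By (A6), a maximizer $x'$ of $Tf'$ is within $o_P(h)$ of $x^*$.

Let $k$ now be the integer nearest to $(x_1'+\Delta_1)/h$. Condition on $f'$, on all $\xi_i$ with $i\ne k$, and on the algorithm's randomization. Then $f^0=f-\xi_kg_k$ is fixed and $\xi_k$ is standard normal. For $y\in X$ with $|y_1-x_1'|\le h/4$,
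$$\partial_1F(y)=\partial_1Tf^0(y)+\xi_k\,ch^{s-1/2}/(2\Delta_1).$$
Define the estimator $\hat\xi=-2\Delta_1\partial_1Tf^0(x_r)/(ch^{s-1/2})$. Outside an event of probability $o(1)$, quadratic growth and (C1) show that
$$\mathcal A_K\cap\{\mathrm{OC}\le\rho r_N\}\subset\{|\hat\xi-\xi_k|\le C\sqrt{K\rho}\}. \tag{C4}$$

It remains to show that $\xi_k$ cannot be estimated so accurately. Let $Z$ be a fixed compact set containing every translate of $B$ that meets the support of some $g_i$. Restrict to $\sup_Z|f^0|\le K$ and $|\xi_k|\le K$. The probability discarded tends to zero as $K\to\infty$, uniformly in large $N$.

Given $\xi_k=\xi$, an evaluation aimed at $x$ has density
$$q_\xi(y)=\int\phi_\sigma\big(y-f^0(x+\delta)-\xi g_k(x+\delta)\big)p(\delta)\,d\delta,$$
where $\phi_\sigma$ is the noise density. If $x+B$ misses the support of $g_k$, then $q_\xi=q_0$. Otherwise the support is hit with probability $O(h)$, so for large $N$
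$$|q_\xi(y)-q_0(y)|\le CKh^{s+1/2}\sup_{|u|\le K+1}|\phi_\sigma'(y-u)|,\qquad q_0(y)\ge\inf_{|u|\le K}\phi_\sigma(y-u).$$
Hence $\int(q_\xi-q_0)^2/q_0\le C_Kh^{2s+1}=C_K/N$, uniformly in $x$.

By successive conditioning, the likelihood ratio of the whole adaptive experiment has second moment at most $e^{C_K}$ under $\xi=0$. Compare with the joint law in which the data are generated with $\xi=0$, independently of $\xi_k$. Under that law, $|\hat\xi-\xi_k|\le u$ has probability at most $u$. By Cauchy–Schwarz, its true probability under the restrictions is at most $(e^{C_K}u)^{1/2}$.

Apply this to (C4), and let $N\to\infty$, $\rho\to0$ and $K\to\infty$ in that order. This proves the lower bound in Theorem 4.1(c).

### C.5. The mean for exact outputs

Choose interior points $u_+$ and $u_-$ of $X$ that differ slightly in the first coordinate. There are small disjoint closed balls $U_\pm\subset X$ around them, and a cube $S$, such that $S\subset x+B$ for $x\in U_+$ and $S\cap(x+B)=\emptyset$ for $x\in U_-$.

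In $S$, place a fixed nonzero bump $g_0\ge0$ with $\|g_0\|\le1/2$. Also place on a lattice in $S$ disjoint translates $g_1,\dots,g_{2N}$ of a nonnegative bump of width $h\asymp N^{-1/D}$ and height $ch^\nu$. For small $c$, (A1) and (G2) give $f=f'+\sum_{i=0}^{2N}\xi_ig_i$. Put
$$b=|B|^{-1}\!\int g_0,\qquad b'=|B|^{-1}\!\int g_1,\qquad \tau=b'\sqrt N\asymp N^{-s/D}.$$
Note that $Nb'\to0$, and that $\sum_{i\ge1}|\xi_i|\le4N$ except with probability $e^{-cN}$.

Let $\Psi(x)=-L|x-u_+|^2|x-u_-|^2$, with $L$ so large that $\Psi\le-8b$ on $X\setminus(U_+\cup U_-)$. The map $T$ is bijective on polynomials of bounded degree, because $T-\mathrm{Id}$ lowers the degree. So $\Psi=Tg$ on $X$ for some $g\in C_c^\infty$.

The law of $f-\xi_0g_0$ does not depend on $N$, and its RKHS is still $H^s$ because $\|g_0\|\le1/2$. By (G5) and $Nb'\to0$, the event
$$\mathcal E=\{\sup_X|Tf'-\Psi|\le b/2\}$$
has probability bounded below for large $N$.

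Reveal $f'$ and $\xi_0$ to the algorithm. Each evaluation exposes at most one further coefficient. At the end, expose more until exactly $N$ of $\xi_1,\dots,\xi_{2N}$ are known.

Write the sums of the exposed and unexposed coefficients as $\sqrt NZ_1$ and $\sqrt NZ_2$. Each newly exposed coefficient is standard normal given the past. Thus $Z_1$ is standard normal and independent of $(f',\xi_0)$, while $Z_2$ is standard normal and independent of everything known. Moreover,
$$\max_{U_+}F-\max_{U_-}F=\Gamma+\tau Z_2,\qquad \Gamma=\max_{U_+}Tf'-\max_{U_-}Tf'+b\xi_0+\tau Z_1 .$$

On $\mathcal E\cap\{|Z_1|\le1\}$, and for large $N$, the condition $|\Gamma|\le\tau$ places $\xi_0$ in a subinterval of $[-2,2]$ of length $2\tau/b$. These three events therefore hold together with probability at least $c\tau$. When they do, there are two cases.

- If $x_r\in U_\pm$, then $\mathrm{OC}\ge\tau$ whenever $\pm Z_2\le-2$, which has a fixed positive conditional probability.
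- If $x_r$ is elsewhere, then $\mathrm{OC}\ge F(u_-)-F(x_r)\ge4b$, unless $\sum_{i\ge1}|\xi_i|>4N$.

Hence $\mathbb P(\mathrm{OC}\ge\tau)\gtrsim\tau$, and $\mathbb E[\mathrm{OC}]\gtrsim\tau^2\asymp N^{-2s/D}$. This completes Theorem 4.3.

## Appendix D. The squared-exponential kernel

Take unit signal variance and lengthscale $l$. The functions
$$e^{-|z|^2/(2l^2)}(z/l)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^D, \tag{D1}$$
form an orthonormal basis of the RKHS.

Quadratic growth still holds for uniform disturbances. In Lemma A.2, use $\ell_d(z)=cz_de^{-|z|^2/L^2}$ with $L$ large. These functions lie in the RKHS. The map $(T\ell_d)_d/c$ is $C^1$-close to the identity on $X$, and hence bi-Lipschitz. The same proof applies with $T\ell_d(x)$ in place of $cx_d$.

**Upper bound.** Below, $A$ denotes almost surely finite factors that do not depend on $N$ or on the stage. The standard normal coefficients of $f$ in the basis (D1) are bounded by $A2^{|\alpha|}$. So $f$ extends to an entire function bounded by $Ae^{C|z|^2}$. By Cauchy's estimate at radius $\sqrt k$, tensor interpolation at $k$ Chebyshev points per coordinate has error at most $Ak^{-k/4}$ on a fixed box. The same holds uniformly on its coordinate slices.

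First interpolate on $X+B$ with $k=\lceil\log N\rceil$. This costs $O((\log N)^D)$ evaluations and has error $o(N^{-2})$. By quadratic growth, it locates $x^*$ in a box of side $t_0=1/N$ with probability tending to one.

Suppose $x^*$ lies in a known box $Q\subset X$ with sides at most $t_j$. The faces of $x+B$, for $x\in Q$, lie in $2D$ slabs of thickness at most $t_j$. On each slab, interpolate at two points across it and at $k_j$ Chebyshev points in every other direction, where $k_j$ is the least integer with $k_j^{-k_j/4}\le t_j^2$. This costs $O(k_j^{D-1})$ evaluations and has error at most $At_j^2$.

By (2), this gives $\nabla F$ on $Q$ within $At_j^2$. Integration along coordinate directions from a corner gives $F$ on $Q$ within $At_j^3$, up to an additive constant. A maximizer of this estimate has opportunity cost at most $At_j^3$, so it lies within $At_j^{3/2}$ of $x^*$.

Since $t_j\le1/N$, one may take $t_{j+1}=t_j^{5/4}$ at all stages, with probability tending to one. The $k_j$ grow geometrically, so the budget permits a last stage with $k_j\asymp N^{1/(D-1)}$. Finally, $\log(1/t_j)\asymp k_j\log k_j$, which proves the upper bound.

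**Lower bounds.** Translate $x_r$ to the origin, which preserves the RKHS norm. For uniform disturbances, counting dimensions gives a nonzero polynomial $q(z_2,\dots,z_D)$ of degree at most $k\asymp N^{1/(D-1)}$ that vanishes at the projections of all evaluation points. Normalize it in $L^2$ of the projection of $B$. Expansion in Legendre polynomials shows that its monomial coefficients are at most $C^k$. Put
$$g(z)=z_1\,q^2\,e^{-|z|^2/(2l^2)} .$$
This function vanishes at every evaluation point, and (D1) gives $\|g\|\le e^{Ck\log k}$. By (2), $\partial_1Tg(0)\gtrsim1$. Hence (G1) gives $V\ge v:=e^{-C'k\log k}$. Applying (C2) with $\eta=v^2$, and then letting $K\to\infty$, completes part (a).

For normal disturbances, take $q$ in all $D$ variables, vanishing at the evaluation points, with $k\asymp N^{1/D}$ and unit norm in $L^2([1,2]^D)$. Then
$$\partial_1Tg(0)=\Theta_1^{-2}\int z_1^2\,q(z)^2e^{-|z|^2/(2l^2)}p(z)\,dz\gtrsim1,$$
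and the same argument proves part (b). ∎
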